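\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{a4wide}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand\ZZ{\mathbb{Z}}
\newcommand\one{\mathbf{1}}
\newcommand\sfX{\mathsf{X}}
\newcommand\sfY{\mathsf{Y}}
\newcommand\cE{\mathcal{E}}
\newcommand\cC{\mathcal{C}}
\newcommand\hY{\widehat{Y}}
\newcommand\hT{\widehat{T}}
\newcommand\eps{\varepsilon}
\newcommand\cdott{{\,\cdot\,}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\centerline{\large Gibbs conditioning principle beyond log-concavity:}
\vspace{2mm}
\centerline{\large a Lindeberg condition for independent integer random variables}
\vspace{3mm}
\centerline{Claude. Autonomous unpublished manuscript}

\paragraph{Abstract}
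Take independent variables $X_1,X_2,\dots$ on the nonnegative integers, with partial sums $S_n$, and a number $\lambda^*>0$ interior to the common domain of their generating functions. Let $Y_i$ be independent, with $P(Y_i=x)$ proportional to $(\lambda^*)^xP(X_i=x)$, and put $R^*_n=E(Y_1+\dots+Y_n)$. The Gibbs conditioning principle (GCP) asserts that $(X_i)$, conditioned on $S_n$ reaching $R_n^*$, converges in law to $(Y_i)$. Cator and Ferrari proved it for log-concave laws under a divergence condition. We remove log-concavity. Put $Q_n=\sum_{i\le n}\sum_xP(Y_i=x)\wedge P(Y_i=x+1)$. The GCP holds if $Q_n\to\infty$ and those $Y_i$ which are not log-concave satisfy a first moment Lindeberg condition at scale $Q_n$. This follows from a total variation bound for finite $n$ and arbitrary blocks of coordinates. For a class of sequences defined by lower bounds on the terms of $Q_n$ and stochastic upper bounds on the $Y_i$, the corresponding condition is necessary and sufficient for the GCP to hold throughout the class. For instance, if the $Y_i$ have a uniformly bounded exponential moment, then $Q_n/\log n\to\infty$ suffices, and no bound $Q_n\ge D\log n$ does. For log-concave laws, not all degenerate, the GCP holds if and only if $\sum_i\Var Y_i=\infty$.

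\section{Introduction}
\label{sec1}

Let $X_i$ be independent random variables on $\ZZ_+$ with laws $\nu_i$, which may all be different, and let $S_n=X_1+\dots+X_n$. Fix $\lambda^*>0$ in the interior of the set where all the generating functions are finite. Let $Y_i$ be independent variables with the tilted laws, proportional to $(\lambda^*)^x\nu_i(x)$. Write $T_n=Y_1+\dots+Y_n$ and $R^*_n=ET_n$. For $\lambda^*>1$, the Gibbs conditioning principle says that the law of $(X_i)$ given $S_n>R^*_n$ converges to the law of $(Y_i)$. There are companion statements for $S_n<R^*_n$ and for $S_n=\lfloor R^*_n\rfloor$.

Cator and Ferrari \cite{CF} proved the three statements when every $\nu_i$ is log-concave and the centered cumulant generating function of $T_n$ diverges. Their proof rests on Efron's theorem \cite{Ef} on the stochastic order of canonical measures, which fails for general laws. Theorem~\ref{thm1} below makes no assumption on the shape of the laws. It asks that the overlap sum
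\[
Q_n=\sum_{i\le n}\sum_xP(Y_i=x)\wedge P(Y_i=x+1)
\]
diverge, and that fluctuations of single variables of order $Q_n$ or more carry a negligible first moment. Log-concave variables, and those within a fixed factor of log-concave, are exempt from the second requirement. The theorem therefore contains that of \cite{CF}. Theorem~\ref{thm2} is its quantitative form, for finite $n$ and any block of coordinates.

We also prove two converses. For log-concave laws, not all degenerate, the principle is equivalent to $\Var T_n\to\infty$ (Theorem~\ref{thm3}). For general laws, our condition is the exact one among conditions that only bound the overlaps from below and the variables from above (Theorem~\ref{thm4}). In particular, the theorem of \cite{CF} becomes false if log-concavity is simply deleted from it.

For identically distributed variables the subject is classical; see Van Campenhout and Cover \cite{VC}, Csisz\'ar \cite{Cs} and, for growing blocks, Diaconis and Freedman \cite{DF} and Dembo and Zeitouni \cite{DZ}. For different laws the usual route goes through a local limit theorem. Rabenoro \cite{Ra1,Ra2} treats variables with densities under uniform moment and smoothness assumptions. Chleboun and Grosskinsky \cite{CG} prove the equivalence of ensembles for inhomogeneous particle systems with uniformly controlled weights and a strictly convex limiting pressure, and they review condensation. Local limit theorems involving $Q_n$ are due to McDonald \cite{Mc} and Davis and McDonald \cite{DM}; see the survey \cite{SW}. Under our hypothesis $T_n$ need not be asymptotically normal, and $P(T_n=\lfloor R_n^*\rfloor)$ may be smaller than every power of $1/\Var T_n$.

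Two estimates drive the proof. Proposition~\ref{harnack} is a Harnack inequality: for $u(x)=EF(x+T_n)$ with $0\le F\le1$, the function $\sqrt{\log(3/u)}$, truncated at $\sqrt{Q_n}/16$, is Lipschitz with constant $8/\sqrt{Q_n}$. It combines the Bernoulli part decomposition of Mineka \cite{Mi} and McDonald \cite{Mc} with the idea behind the ratio limit theorem of Chung and Erd\H os \cite{CE}, see also Neveu \cite{Ne}: consecutive binomial weights are nearly equal outside an exponentially unlikely set. Its form is that of Hamilton's gradient estimate for the heat equation \cite{Ha}. Proposition~\ref{window} says that the law of $T_n$, seen through windows longer than the relevant jumps, is within a constant factor of its maximum near its mean. This gives one point near the mean where the local probability is not too small, and the Harnack inequality carries that information to the mean itself.

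Section~\ref{sec2} contains the statements. In Section~\ref{sec3} we derive Theorems~\ref{thm1} and~\ref{thm2} from the two propositions, which are proved in Section~\ref{sec4}. The converses are proved in Section~\ref{sec5}.

\section{Gibbs conditioning principle}
\label{sec2}

For probabilities $\nu_1,\nu_2,\dots$ on $\ZZ_+$ put
\[
Z_i^\lambda:=\sum_x\lambda^x\nu_i(x),\qquad \lambda^{\max}:=\sup\{\lambda>0:Z_i^\lambda<\infty\text{ for all }i\}.
\]
Throughout, $0<\lambda^*<\lambda^{\max}$. The sequences $\sfX=(X_i)$ and $\sfY=(Y_i)$ have independent coordinates, with
\[
P(X_i=x)=\nu_i(x),\qquad P(Y_i=x)=(\lambda^*)^x\nu_i(x)/Z_i^{\lambda^*}.
\]
The mean, variance and \emph{overlap} of $Y_i$ are
\[
m_i:=EY_i,\qquad \sigma_i^2:=\Var Y_i,\qquad q_i:=\sum_xP(Y_i=x)\wedge P(Y_i=x+1)\in[0,1].
\]
For a finite set $A$ of indices write $\sfX_A=(X_i)_{i\in A}$, $\sfY_A=(Y_i)_{i\in A}$, $T_A=\sum_{i\in A}Y_i$ and $Q_A=\sum_{i\in A}q_i$. For $A=\{1,\dots,n\}$ we write $T_n$ and $Q_n$, and $R_n^*:=ET_n$.

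The conditioning event $\cE_n$ is of one of the three types considered in \cite{CF}:
\begin{equation}\label{events}
\{S_n>R_n^*\}\ \text{ if }\lambda^*>1,\qquad
\{S_n<R_n^*\}\ \text{ if }\lambda^*<1,\qquad
\{S_n=\lfloor R_n^*\rfloor\}\ \text{ for any }\lambda^*.
\end{equation}
Let
\[
\Delta_n(A):=\sup_{\Lambda}\bigl|P(\sfX_A\in\Lambda\,|\,\cE_n)-P(\sfY_A\in\Lambda)\bigr|.
\]
We say that the \emph{GCP holds} for a type if $P(\cE_n)>0$ for large $n$ and $\Delta_n(A)\to0$ for each finite $A$. As the variables are discrete, this is convergence of the finite dimensional distributions.

A sequence $g:\ZZ\to[0,\infty)$ is \emph{log-concave} if its support is an interval and $g(x-1)g(x+1)\le g(x)^2$ for all $x$. For $K\ge1$, call a probability $\nu$ \emph{$K$-log-concave} if $g\le\nu\le Kg$ for some log-concave $g$. Tilting preserves this property. Fix $K$, let $G$ be the set of indices $i$ for which $\nu_i$ is $K$-log-concave, and define
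\[
\Gamma_n(L):=\sum_{i\le n,\ i\notin G}E\bigl[\,|Y_i-m_i|\,;\,|Y_i-m_i|>L\bigr].
\]

\begin{Theorem}[Gibbs conditioning principle]\label{thm1}
Let $\nu_1,\nu_2,\dots$ be any probabilities on $\ZZ_+$ and let $\lambda^*\in(0,\lambda^{\max})$. Assume that, for some $K\ge1$,
\begin{equation}\label{cond}
Q_n\to\infty\qquad\text{and}\qquad \frac{\Gamma_n(\delta Q_n)}{Q_n}\to0\quad\text{for every }\delta>0.
\end{equation}
Then the GCP holds for each type in \eqref{events} that applies to $\lambda^*$.
\end{Theorem}

\begin{Theorem}[Total variation bound]\label{thm2}
There are $c_0,C_0>0$, depending only on $K$, with the following property. Suppose that $n\ge1$ and $L>0$ satisfy
\[
\sqrt{Q_n}\le L\le c_0Q_n,\qquad \Gamma_n(L)\le L/4.
\]
Then $P(\cE_n)>0$ and, for every $A\subset\{1,\dots,n\}$,
\begin{equation}\label{tv}
\Delta_n(A)\le E\exp\Bigl(C_0\,\frac{L}{Q_n}\,\bigl(|T_A-ET_A|\wedge L\bigr)\Bigr)-1.
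\end{equation}
\end{Theorem}

For example, suppose that $\Var T_n\le DQ_n$ with $D\ge1$. Since $\Gamma_n(L)\le\Var T_n/L$, we may take $L=2\sqrt{DQ_n}$ as soon as $Q_n\ge4D/c_0^2$. Then \eqref{tv} gives $\Delta_n(A)\le C_D\sqrt{\Var T_A/Q_n}$. For identically distributed variables with positive overlap this covers the classical range $|A|=o(n)$.

The next example is far from the Gaussian regime. Let $n_j=16^{2^j}$. Let $Y_i$ be uniform on $\{0,1\}$, except that $Y_{n_j}$ is uniform on the two points $\{0,n_j^{3/4}\}$. Then $Q_n\sim n$ and $\Gamma_n(\delta Q_n)=0$ for large $n$, so the GCP holds. Along $n=n_j$ the variance of $T_n$ has order $n^{3/2}$, while Hoeffding's inequality gives $P(T_n=\lfloor R_n^*\rfloor)\le e^{-c\sqrt n}$.

The hypothesis made in \cite{CF}, besides log-concavity, can be written as
\begin{equation}\label{cf}
\log Ee^{\pm\eps(T_n-R_n^*)}\to\infty\quad\text{for both signs and all }\eps\in\bigl(0,\log(\lambda^{\max}/\lambda^*)\bigr).
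\end{equation}
It is remarked there that $\Var T_n\to\infty$ might not be enough for \eqref{cf}. For log-concave laws it is enough, and it is exactly what the GCP requires.

\begin{Theorem}[Log-concave laws]\label{thm3}
Suppose that all the $\nu_i$ are $K$-log-concave, with the same $K$, and that not all of them are point masses. Fix an applicable type in \eqref{events}. The following are equivalent:
\[
\text{\rm(a) the GCP holds;}\qquad\text{\rm(b) }\Var T_n\to\infty;\qquad\text{\rm(c) }Q_n\to\infty;\qquad\text{\rm(d) \eqref{cf} holds.}
\]
If $K=1$, there is an absolute constant $C$ such that, whenever $\Var T_n\ge C$,
\begin{equation}\label{lcrate}
\Delta_n(A)\le C\sqrt{\Var T_A/\Var T_n}\qquad\text{for all }A\subset\{1,\dots,n\}.
\end{equation}
\end{Theorem}

The order in \eqref{lcrate} is attained. Let $Y_1$ be uniform on $\{0,\dots,\ell\}$ and let $Y_2$ be geometric with ratio $e^{-1/\sigma}$, where $\sigma\ge2\ell+2$. Given $T_2=\lfloor R_2^*\rfloor$, the law of $Y_1$ is proportional to $e^{x/\sigma}$ on $\{0,\dots,\ell\}$, and its distance to the uniform law has order $\ell/\sigma$.

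We now make precise the sense in which \eqref{cond} is optimal. Fix $\lambda^*>0$, numbers $p_i\in(0,1/2]$ and integrable random variables $\zeta_i\ge0$. Let $\cC(p,\zeta)$ be the class of sequences $(\nu_i)$ with $\lambda^{\max}>\lambda^*$ such that
\[
q_i\ge p_i\qquad\text{and}\qquad Y_i\prec1+\zeta_i\qquad\text{for all }i,
\]
where $\prec$ is stochastic order. Put $\Pi_n:=p_1+\dots+p_n$.

\begin{Theorem}[Optimality of the condition]\label{thm4}
Fix an applicable type in \eqref{events}. The GCP holds for every sequence in $\cC(p,\zeta)$ if and only if
\begin{equation}\label{classcond}
\Pi_n\to\infty\qquad\text{and}\qquad\frac1{\Pi_n}\sum_{i\le n}E[\zeta_i\,;\,\zeta_i>\delta\Pi_n]\to0\quad\text{for every }\delta>0.
\end{equation}
If $\Pi_n\to\infty$ but \eqref{classcond} fails, the class contains a sequence of finitely supported laws which satisfies \eqref{cf} and violates the GCP.
\end{Theorem}

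\begin{Corollary}[Moment thresholds]\label{cor}
Each of the following implies the GCP for all applicable types:
\begin{itemize}
\item[\rm(a)] $\sup_iEY_i^r<\infty$ for some $r>1$, and $Q_n/n^{1/r}\to\infty$;
\item[\rm(b)] $\sup_iEe^{aY_i}<\infty$ for some $a>0$, and $Q_n/\log n\to\infty$.
\end{itemize}
For every $r>1$, $a>0$ and $D<\infty$, both statements become false if the ratio is only assumed to have lower limit at least $D$.
\end{Corollary}

The necessity in Theorem~\ref{thm4} concerns classes. Condition \eqref{cond} is not necessary for an individual sequence, since $Q_n$ only detects atoms at distance one. Identically distributed variables with support $\{0,2,5\}$, for instance, have $Q_n=0$.

\section{Conditioned tilted measures}
\label{sec3}

From now on $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

\paragraph{Reduction to intervals}
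The law of $(X_1,\dots,X_n)$ has density proportional to $(\lambda^*)^{-T_n}$ with respect to that of $(Y_1,\dots,Y_n)$. Hence $P(\sfX\in\cdott|\,\cE_n)$ is the law of $\sfY$ reweighted by $f(T_n-k_n)$, where for the three types in \eqref{events}, respectively,
\begin{equation}\label{weight}
\begin{aligned}
f(z)&=(\lambda^*)^{-z}\,\one\{z\ge0\},&\qquad k_n&=\lfloor R_n^*\rfloor+1,\\
f(z)&=(\lambda^*)^{-z}\,\one\{z\le0\},& k_n&=\lceil R_n^*\rceil-1,\\
f(z)&=\one\{z=0\},& k_n&=\lfloor R_n^*\rfloor.
\end{aligned}
\end{equation}
In each case $|k_n-R_n^*|\le1$ and $0\le f\le f(0)=1$. The sets $\{f>t\}$, $0<t<1$, are finite integer intervals containing $0$. Since $f=\int_0^1\one\{f>t\}\,dt$, the conditioned law is a mixture of the laws $P(\sfY\in\cdott|\,T_n\in I)$, with $I$ a finite interval containing $k_n$. All these laws are well defined if $P(T_n=k_n)>0$.

Given such an $I$ and $A\subset\{1,\dots,n\}$, let $a$ be an integer nearest to $ET_A$, and put
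\begin{equation}\label{defu}
V:=\{1,\dots,n\}\setminus A,\qquad u(x):=P(x+T_V\in I),\quad x\in\ZZ.
\end{equation}
Then
\begin{equation}\label{near}
|k_n-a-ET_V|\le\tfrac32,\qquad |T_A-a|\le2|T_A-ET_A|.
\end{equation}
Suppose $u(a)>0$. Conditioning on $T_n\in I$ multiplies the law of $\sfY_A$ by $h/Eh$, where $h=u(T_A)/u(a)$. Since $E|h/Eh-1|\le|1-Eh|+E|h-1|\le2E|h-1|$, convexity of the total variation distance gives
\begin{equation}\label{reduce}
\Delta_n(A)\le\sup_{I\ni k_n}E\Bigl|\frac{u(T_A)}{u(a)}-1\Bigr|.
\end{equation}
It remains to show that $u$ is nearly constant around $a$.

\paragraph{Two estimates}
The first estimate holds for arbitrary laws. Its part (a) is known, with better constants; see \cite{MR}.

\begin{Proposition}[Harnack inequality]\label{harnack}
Let $B$ be a finite set of indices with $Q_B>0$.
\begin{itemize}
\item[\rm(a)] We have $\sum_x|P(T_B=x+1)-P(T_B=x)|\le6/\sqrt{Q_B}$. In particular, $\max_xP(T_B=x)\le3/\sqrt{Q_B}$.
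\item[\rm(b)] For $F:\ZZ\to[0,1]$ define
\[
\varphi(x):=\Bigl(\log\frac3{EF(x+T_B)}\Bigr)^{1/2}\in(1,\infty],\qquad\psi(x):=\varphi(x)\wedge\frac{\sqrt{Q_B}}{16}.
\]
Then $|\psi(x)-\psi(y)|\le8|x-y|/\sqrt{Q_B}$ for all $x,y\in\ZZ$.
\end{itemize}
\end{Proposition}

\begin{Proposition}[Probabilities of windows]\label{window}
There is $L_0$, depending only on $K$, with the following property. Let $V\subset\{1,\dots,n\}$, $L\ge L_0$ and $\Gamma_n(L)\le L/4$. Then there are numbers $v_i\ge0$, $i\in V$, such that, with $v(B):=\sum_{i\in B}v_i$ and $s:=\sqrt{L^2+v(V)}$:
\begin{itemize}
\item[\rm(a)] $P(|T_B-y|\le L)\le CL/s$ for all real $y$ and all $B\subset V$ with $v(B)\ge v(V)/3$;
\item[\rm(b)] $P(|T_V-y|\le CL)\ge cL/s$ for all real $y$ with $|y-ET_V|\le cs$.
\end{itemize}
\end{Proposition}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Write $Q=Q_n$ and $\kappa=L/\sqrt Q\ge1$. The hypothesis gives $L\ge\sqrt Q\ge1/c_0$, so a small $c_0$ makes $L$ and $Q$ as large as we need. Fix a finite interval $I\ni k_n$ and use the notation \eqref{defu}. Assume first that $Q_A\le Q/2$.

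Since $Q_V\ge Q/2$ and $q_i\le1$, we can split $V$ into three sets $B_1,B_2,B_3$ with $Q_{B_j}\ge Q/8$. Take $v_i$ and $s$ from Proposition~\ref{window}, and label the sets so that $v(B_1)\ge v(V)/3$. Put $\mu:=1\wedge(|I|/s)$.

\emph{An upper bound everywhere.} Let $\pi_j$ be the law of $T_{B_j}$. Divide $\ZZ$ into intervals $\Lambda$ of $\lceil L\rceil$ points. On each of them
\[
\max_\Lambda\pi_2\le\frac{\pi_2(\Lambda)}L+\sum_{z\in\Lambda}|\pi_2(z+1)-\pi_2(z)|.
\]
By Propositions~\ref{window}(a) and~\ref{harnack}(a),
\[
(\pi_1*\pi_2)(x)\le\sum_\Lambda\pi_1(x-\Lambda)\max_\Lambda\pi_2\le\frac{CL}s\Bigl(\frac1L+\frac C{\sqrt Q}\Bigr)\le\frac{C\kappa}s.
\]
Therefore $P(x+T_{B_1\cup B_2}\in I)\le U$ for all $x$, where $U:=C\kappa\mu$. In particular $u\le U$.

\emph{A lower bound at one point.} With the constants of Proposition~\ref{window}(b),
\[
\sum_{x:\,|x-a|\le CL}u(x)=\sum_{z\in I}P\bigl(|T_V-(z-a)|\le CL\bigr).
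\]
At least $|I|\wedge(cs/2)$ points $z\in I$ satisfy $|z-k_n|\le cs/2$. For these $|z-a-ET_V|\le cs$, by \eqref{near} and because $s\ge L$ is large. So the sum is at least $cL\mu$. It follows that there is an integer $x_0$ with
\[
|x_0-a|\le CL,\qquad u(x_0)\ge c\mu.
\]

\emph{From $x_0$ to $a$.} Apply Proposition~\ref{harnack}(b) to $B_3$ and $F(x)=P(x+T_{B_1\cup B_2}\in I)/U$. Then $\varphi^2=\log(3U/u)$, and $\psi$ is Lipschitz with constant $23/\sqrt Q$. We have $\varphi(x_0)^2\le\log(C\kappa)\le C\kappa^2$. Hence
\[
\psi(x)\le C'\kappa\qquad\text{for }|x-a|\le L,
\]
where $C'$ depends only on $K$, and not on $c_0$. Now $\kappa\le c_0\sqrt Q$. For small $c_0$ we thus have $C'\kappa<\sqrt{Q_{B_3}}/16$, so that $\varphi=\psi$ on this range. In particular $u(a)>0$, and for $|x-a|\le L$,
\[
\Bigl|\log\frac{u(x)}{u(a)}\Bigr|=|\varphi(x)^2-\varphi(a)^2|\le2C'\kappa\,\frac{23\,|x-a|}{\sqrt Q}=46\,C'\,\frac LQ\,|x-a|.
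\]
For all other $x$ we use $0\le u(x)/u(a)\le U/u(a)\le\exp(C'^2L^2/Q)$ and $L^2/Q\ge1$. Together these give
\[
\Bigl|\frac{u(x)}{u(a)}-1\Bigr|\le\exp\Bigl(C\,\frac LQ\,\bigl(|x-a|\wedge L\bigr)\Bigr)-1,\qquad x\in\ZZ.
\]
For $A=\emptyset$ and $I=\{k_n\}$, the inequality $u(a)>0$ reads $P(T_n=k_n)>0$. Thus $P(\cE_n)>0$. Now \eqref{tv} follows from \eqref{reduce} and \eqref{near}.

Finally let $Q_A>Q/2$. By Proposition~\ref{harnack}(a), $\max_xP(T_A=x)\le5/\sqrt Q$. Hence $|T_A-ET_A|\ge\sqrt Q/40$ with probability at least $1/2$. The right side of \eqref{tv} is then at least $C_0/80$, and the bound is trivial for $C_0\ge80$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By \eqref{cond} and a diagonal argument there are $\delta_n\to0$ such that $\delta_n\ge Q_n^{-1/2}$ and $\Gamma_n(\delta_nQ_n)\le\delta_nQ_n/4$ for large $n$. Theorem~\ref{thm2} with $L=\delta_nQ_n$ gives, for fixed $A$ and large $n$,
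\[
P(\cE_n)>0,\qquad\Delta_n(A)\le E\exp\bigl(C_0\delta_n|T_A-ET_A|\bigr)-1.
\]
Since $\lambda^*<\lambda^{\max}$, the nonnegative variable $T_A$ has an exponential moment. The bound tends to zero by dominated convergence.
\end{proof}

\section{Estimates for the sums}
\label{sec4}

\subsection{Bernoulli parts and the Harnack inequality}

We recall the decomposition of \cite{Mi,Mc}. Put $w_i(x):=P(Y_i=x)\wedge P(Y_i=x+1)$, and define a pair $(W_i,N_i)\in\ZZ\times\{0,1\}$ by
\begin{align*}
P(W_i=x,\,N_i=1)&=w_i(x),\\
P(W_i=x,\,N_i=0)&=P(Y_i=x)-\tfrac12\bigl(w_i(x)+w_i(x-1)\bigr).
\end{align*}
If $\chi_i$ is uniform on $\{0,1\}$ and independent of the pair, then $W_i+N_i\chi_i$ has the law of $Y_i$, and $EN_i=q_i$. Taking these objects independent over $i\in B$, we may write
\begin{equation}\label{bp}
T_B=W+H,\qquad W=\sum_{i\in B}W_i,\qquad N=\sum_{i\in B}N_i,
\end{equation}
where, given $(W,N)$, the variable $H$ has the binomial law $b_N(z)=\binom Nz2^{-N}$. Chernoff's bound gives
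\begin{equation}\label{chern}
P(N<Q_B/2)\le e^{-Q_B/8}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{harnack}]
Write $Q=Q_B$.

(a) The law $b_N$ is unimodal, with maximum at most $(N+1)^{-1/2}$. By \eqref{bp} and \eqref{chern}, the sum in question is at most
\[
2E(N+1)^{-1/2}\le2\sqrt{2/Q}+2e^{-Q/8}\le6/\sqrt Q.
\]
That sum is at least twice the largest atom of $T_B$.

(b) Let $D:=(|2H-N|+1)/(N+1)\le1$. We first show that
\begin{equation}\label{expmom}
Ee^{QD^2/16}\le3.
\end{equation}
By \eqref{chern}, the event $\{N<Q/2\}$ contributes at most $1$. On its complement $N\ge1$ and $QD^2/16\le(2H-N)^2/(4N)+1/4$. With an independent standard normal variable $\xi$, for $N\ge1$,
\[
E\bigl[e^{(2H-N)^2/(4N)}\,\big|\,N\bigr]=E\bigl[\cosh(\xi/\sqrt{2N})^N\,\big|\,N\bigr]\le Ee^{\xi^2/4}=\sqrt2.
\]
As $1+\sqrt2\,e^{1/4}<3$, this proves \eqref{expmom}.

Put $u(x)=EF(x+T_B)$ and fix $x$ with $u(x)>0$. Let $E_x$ denote expectation under the measure with density $F(x+T_B)/u(x)\le1/u(x)$. By Jensen's inequality and \eqref{expmom}, $\exp(Q(E_xD)^2/16)\le3/u(x)$. That is,
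\[
E_xD\le4\varphi(x)/\sqrt Q.
\]
For $0\le z\le N$ we have $b_N(z-1)/b_N(z)=z/(N-z+1)$. Shifting the summation over the values of $H$ and dropping one nonnegative term, we get
\[
u(x+1)\ge E\Bigl[F(x+T_B)\,\frac H{N-H+1}\Bigr].
\]
The fraction is at least $1-2D$. This is clear if $2H\ge N+1$. Otherwise $N-H+1>(N+1)/2$, and the fraction equals $1-(N+1-2H)/(N-H+1)$. The same argument applies to $u(x-1)$, with $N-H$ in place of $H$. Therefore
\[
u(x\pm1)\ge u(x)\bigl(1-8\varphi(x)/\sqrt Q\bigr).
\]
If $\varphi(x)\le\sqrt Q/16$, the inequality $\log(1-t)\ge-2t$ on $[0,1/2]$ gives
\[
\varphi(x\pm1)^2\le\varphi(x)^2+16\varphi(x)/\sqrt Q\le\bigl(\varphi(x)+8/\sqrt Q\bigr)^2.
\]
If $\varphi(x)>\sqrt Q/16$, including the case $u(x)=0$, then $\psi(x\pm1)\le\psi(x)$. So $\psi(x\pm1)\le\psi(x)+8/\sqrt Q$ for every $x$, which proves (b).
\end{proof}

\subsection{Laws close to log-concave}

For $K=1$ the following estimates are of a well known kind; see \cite{BMM} for the relation between the variance and the largest atom. We include a proof for general $K$.

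\begin{Lemma}\label{lc}
Let $Y$ have a $K$-log-concave law $\nu$, with mean $m$, variance $\sigma^2$ and overlap $q$. There are an integer $a$ and a constant $c_*\in(0,1]$, the latter depending only on $K$, such that:
\begin{itemize}
\item[\rm(i)] $\nu(a+j)\le C(1+\sigma)^{-1}e^{-c|j|/(1+\sigma)}$ for all $j$;
\item[\rm(ii)] $\nu(a+j)\le K(C\sigma^2)^{|j|}$ for $j\ne0$;
\item[\rm(iii)] $E|Y-m|^3\le C(1+\sigma)\sigma^2$;
\item[\rm(iv)] $c\,(1\wedge\sigma^2)\le q\le C\,(1\wedge\sigma^2)$;
\item[\rm(v)] if $\sigma\ge1$, then $\nu(x)\ge c_*/\sigma$ for all integers $x$ with $|x-m|\le c_*\sigma$.
\end{itemize}
\end{Lemma}

\begin{proof}
Normalizing $g$ gives a log-concave probability $\rho$ with $\rho/K\le\nu\le K\rho$. Let $a$ be a mode of $\rho$, and put $h=\rho(a)$ and $b=1-h$. We may assume $b>0$. For $j_0=\lceil2/h\rceil\le3/h$, unimodality gives $\rho(a\pm j_0)\le1/j_0\le h/2$. Also $\rho(a\pm1)\le b$. By log-concavity,
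\begin{equation}\label{env}
\rho(a+j)\le2h\,2^{-|j|h/3},\qquad\rho(a+j)\le h\,(b/h)^{|j|}.
\end{equation}
We claim that
\begin{equation}\label{mom}
c\,bh^{-r}\le E|Y-m|^r\le C\,bh^{-r},\qquad r=1,2,3.
\end{equation}
For the upper bound use $E|Y-m|^r\le2^rE|Y-a|^r$, with the first inequality in \eqref{env} if $h<2/3$ and the second otherwise. For the lower bound note that $\rho$ gives mass at least $b$ to $\{|x-m|\ge1/2\}$. If $h\le1/4$, it also gives mass at least $1/2$ to $\{|x-m|\ge1/(8h)\}$.

By \eqref{mom}, $\sigma^2$ is comparable to $b/h^2$. Hence $1+\sigma$ is comparable to $1/h$, and $1\wedge\sigma^2$ to $b$. Now (i)--(iii) follow from \eqref{env} and \eqref{mom}. The overlap of the unimodal law $\rho$ equals $b$, so $b/K\le q\le Kb$. This gives (iv).

Let $\sigma\ge1$. By \eqref{mom}, $E(Y-m)^+=\frac12E|Y-m|\ge2c_1\sigma$ for a constant $c_1>0$. The Cauchy--Schwarz inequality gives $P(Y\ge m+c_1\sigma)\ge c_1^2$, and Chebyshev's inequality gives $P(Y\ge m+2\sigma/c_1)\le c_1^2/4$. So some integer $x_+\ge m+c_1\sigma$ has $\nu(x_+)\ge c/\sigma$. Likewise some $x_-\le m-c_1\sigma$ has $\nu(x_-)\ge c/\sigma$. Since $\rho$ is unimodal, $\nu\ge K^{-2}c/\sigma$ between these two points. This proves (v).
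\end{proof}

\subsection{Probabilities of windows}

Let $W$ be a finite sum of independent variables $\xi_i$ with
\begin{equation}\label{third}
E|\xi_i-E\xi_i|^3\le\tau\Var\xi_i<\infty\quad\text{for all }i.
\end{equation}
If $\Var W>0$, the Berry--Esseen inequality \cite[Chapter V]{Pe} says that the distribution function of $W$ is uniformly within $C\tau/\sqrt{\Var W}$ of the normal one with the same mean and variance, with $C$ absolute.

\begin{Lemma}\label{be}
There are absolute constants $C_1,c,C$ such that, if \eqref{third} holds, $w\ge C_1\tau>0$ and $s_w:=\sqrt{w^2+\Var W}$, then
\begin{alignat*}{2}
P(|W-y|\le w)&\le Cw/s_w&\qquad&\text{for all }y,\\
P(|W-y|\le w)&\ge cw/s_w&&\text{if }|y-EW|\le s_w/4.
\end{alignat*}
\end{Lemma}

\begin{proof}
Let $\sigma^2=\Var W$. If $\sigma\le w/2$, then $w\le s_w\le1.2\,w$. The upper bound is trivial. The lower bound follows from $P(|W-EW|\le0.7\,w)\ge1/3$, which holds by Chebyshev's inequality.

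If $\sigma>w/2$, then $\sigma\le s_w\le\sqrt5\,\sigma$. The normal probability of $[y-w,y+w]$ is at most $w/\sigma$. For $|y-EW|\le s_w/4$ it is at least $cw/\sigma$, because the interval lies within $3\sigma$ of the mean. The error of the normal approximation is at most $Cw/(C_1\sigma)$, and it suffices to take $C_1$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{window}]
Let $J$ be the random set of $i\in V\setminus G$ with $|Y_i-m_i|>L$. Then $E|J|\le\Gamma_n(L)/L\le1/4$. Let $\hY_i$, $i\in V$, be independent, with $\hY_i$ distributed as $Y_i$ given $i\notin J$. Put $v_i:=\Var\hY_i$ and $\hT_B:=\sum_{i\in B}\hY_i$. Thus $v_i=\sigma_i^2$ for $i\in G$, and $v_i\le L^2$ for $i\notin G$. Moreover,
\begin{equation}\label{trunc}
P(T_V\in\cdott)\ge\tfrac34P(\hT_V\in\cdott),\qquad|E\hT_V-ET_V|\le\tfrac43\Gamma_n(L)\le L/3.
\end{equation}
For $B\subset V$ let $\tau_B$ be the maximum of $L$ and the $\sigma_i$, $i\in B\cap G$. We have $|\hY_i-E\hY_i|\le2L$ for $i\notin G$, and Lemma~\ref{lc}(iii) covers $i\in G$. So there is $C_2\ge1$, depending only on $K$, such that
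\begin{equation}\label{applies}
\text{Lemma~\ref{be} applies to }\hT_B\text{ whenever }w\ge C_2\tau_B.
\end{equation}

(a) We first show that, for every $B\subset V$,
\begin{equation}\label{up}
\sup_yP(|\hT_B-y|\le L)\le\frac{CL}{\sqrt{L^2+v(B)}}.
\end{equation}
If $\tau_B=L$, use \eqref{applies} with $w=C_2L$. Otherwise choose $i\in B\cap G$ with $\sigma_i=\tau_B>L$. By \eqref{applies} with $w=C_2\sigma_i$, the variable $\hT_{B\setminus\{i\}}$ falls in any given interval of length $\sigma_i$ with probability at most $C\sigma_i/\sqrt{v(B)}$. Summing the bound of Lemma~\ref{lc}(i) over consecutive intervals of this length, we get $P(\hT_B=x)\le C/\sqrt{v(B)}$ for every $x$. Since $v(B)\ge L^2$, this proves \eqref{up}.

Now let $v(B)\ge v(V)/3$. If $v(B)\le L^2$, then $s\le2L$ and there is nothing to prove. Otherwise $s^2\le4v(B)$. Given $J$ and $(Y_i)_{i\in J}$, the sum $T_B$ is distributed as a translate of $\hT_{B\setminus J}$. By Markov's inequality,
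\[
P\bigl(v(B\setminus J)<v(B)/2\bigr)\le P\bigl(L^2|J|>v(B)/2\bigr)\le\frac{L^2}{2v(B)}\le\frac Ls.
\]
Outside this event, \eqref{up} for $B\setminus J$ bounds the conditional probability of the window by $CL/s$.

(b) By \eqref{trunc} it suffices to prove the claim for $\hT_V$ and $|y-E\hT_V|\le cs$. Put $M:=\lceil4C_2/c_*\rceil$ and $L_0:=2M/c_*\ge8$. Among the indices $i\in V\cap G$ with $\sigma_i>L$, let $G_1$ consist of $M$ with the largest $\sigma_i$, or of all of them if there are fewer than $M$. Put $\alpha:=\sum_{i\in G_1}\sigma_i$.

If $\alpha<ML$, then $\tau_V\le ML$. The claim follows from \eqref{applies} with $w=C_2ML$, for which $s\le s_w\le C_2Ms$.

Suppose $\alpha\ge ML$. By the choice of $G_1$ we then have $\alpha\ge M\tau_{V\setminus G_1}$. We show that
\begin{equation}\label{top}
P(\hT_{G_1}=x)\ge c/\alpha\qquad\text{for integers $x$ with }|x-E\hT_{G_1}|\le c_*\alpha/2.
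\end{equation}
For $i\in G_1$ put $y_i=m_i+(x-E\hT_{G_1})\sigma_i/\alpha$. These numbers add up to $x$, and $|y_i-m_i|\le c_*\sigma_i/2$. Let $j\in G_1$ have the largest $\sigma_j$. For $i\in G_1\setminus\{j\}$ consider the event $|\hY_i-y_i|\le c_*\sigma_i/(2M)$. The corresponding interval has length at least $2$, so it contains at least $c_*\sigma_i/(2M)$ integers. By Lemma~\ref{lc}(v), the event has probability at least $c_*^2/(2M)$. When all these events occur, $x-\hT_{G_1\setminus\{j\}}$ is within $c_*\sigma_j$ of $m_j$, and $\hY_j$ takes this value with probability at least $c_*/\alpha$. This proves \eqref{top}.

Apply Lemma~\ref{be} to $W=\hT_{V\setminus G_1}$ with $w=c_*\alpha/4\ge C_2\tau_{V\setminus G_1}$. Since $L\le\alpha$ and $\alpha^2/M\le v(G_1)\le\alpha^2$, we have $cs\le s_w\le Cs$. Let $x$ be an integer with $|x-E\hT_V|\le s_w/4$. With probability at least $cw/s_w$, the integer $x-W$ is within $w$ of $E\hT_{G_1}$. Hence \eqref{top} gives
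\[
P(\hT_V=x)\ge c/s.
\]
Finally, let $|y-E\hT_V|\le s_w/8$. As $s_w\ge w\ge L\ge8$, the last bound applies to all integers within $L/8$ of $y$, and there are at least $L/8$ of them. This proves (b).
\end{proof}

\section{Necessity of the conditions}
\label{sec5}

We begin with an observation valid for arbitrary laws. In \eqref{bp} with $B=\{1,\dots,n\}$ we have $E(W+N/2)=R_n^*$. Jensen's inequality gives, for every real $\eps$,
\begin{equation}\label{qcf}
Ee^{\eps(T_n-R_n^*)}=E\bigl[e^{\eps(W+N/2-R_n^*)}\cosh(\eps/2)^N\bigr]\ge\cosh(\eps/2)^{Q_n}.
\end{equation}
Thus $Q_n\to\infty$ always implies \eqref{cf}. Below we also use the classical fact that the convolution of two summable log-concave sequences is log-concave \cite{KG}.

\subsection{Log-concave laws}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Lemma~\ref{lc}(iv) shows that (b) and (c) are equivalent. Condition (c) implies (a) by Theorem~\ref{thm1}, because $\Gamma_n\equiv0$, and it implies (d) by \eqref{qcf}. Assume now that $\sum_i\sigma_i^2<\infty$. We show that (d) and (a) both fail.

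Let $a_i$ be the integer that Lemma~\ref{lc} attaches to $Y_i$, and put $\eta_i=Y_i-a_i$. Fix $\eps>0$. By Lemma~\ref{lc}(ii), for all large $i$,
\begin{equation}\label{small}
E\bigl[e^{\eps|\eta_i|}\,;\,\eta_i\ne0\bigr]\le C_\eps\sigma_i^2.
\end{equation}
For these $i$,
\[
\log Ee^{-\eps(Y_i-m_i)}\le E\bigl[e^{-\eps\eta_i}-1+\eps\eta_i\bigr]\le C_\eps\sigma_i^2.
\]
For the remaining $i$ the left side is finite, since $Y_i\ge0$. So $\log Ee^{-\eps(T_n-R_n^*)}$ is bounded and (d) fails.

By \eqref{small}, $\sum_iE|\eta_i|<\infty$. Hence almost surely only finitely many $\eta_i$ are nonzero, and $\eta:=\sum_i\eta_i$ is well defined. It is not constant, because its terms are independent and one of them is not constant. The integers $k_n-\sum_{i\le n}a_i$ are bounded, so they equal some $j$ along a subsequence. Along it, the weights in \eqref{weight} satisfy $f(T_n-k_n)\to f(\eta-j)$ almost surely.

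For large $n$ the support of $T_n$ is an integer interval with $R_n^*$ strictly between its ends, so it contains $k_n$. Also $P(\eta_i=0\text{ for all }i>n)>0$ for large $n$. Therefore $P(\eta=j)>0$. By bounded convergence, the conditioned laws converge along the subsequence, in total variation, to the law of $\sfY$ reweighted by $f(\eta-j)$. This weight equals $1$ on $\{\eta=j\}$ and is less than $1$ elsewhere, and both events have positive probability. So the limit is not the law of $\sfY$, and (a) fails.

It remains to prove \eqref{lcrate}. Let $K=1$ and let $\sigma^2=\Var T_n$ be large. As above, $P(T_n=k_n)>0$. We may assume $\Var T_A\le\sigma^2/2$. With the notation \eqref{defu}, $T_V$ is log-concave with variance between $\sigma^2/2$ and $\sigma^2$, and $u$ is a log-concave sequence. Put $\mu=1\wedge(|I|/\sigma)$. Lemma~\ref{lc}(i) gives $u\le C\mu$ everywhere. Lemma~\ref{lc}(v) and \eqref{near} give $P(T_V=z-x)\ge c/\sigma$ when $|z-k_n|\le c'\sigma$ and $|x-a|\le c'\sigma$, for a small constant $c'$. Summing over $z\in I$, we get $u(x)\ge c\mu$ for $|x-a|\le c'\sigma$.

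On this range $\log u$ is concave, with oscillation at most $C$. Its increments on $|x-a|\le c'\sigma/2$ are therefore at most $C/\sigma$ in absolute value. For the other $x$ we have $|u(x)/u(a)-1|\le C$. Hence $|u(x)/u(a)-1|\le C|x-a|/\sigma$ for all $x$. Now \eqref{reduce} and \eqref{near} give \eqref{lcrate}.
\end{proof}

\subsection{Rare large jumps}

When the second part of \eqref{classcond} fails, one can add rare jumps whose size has order $\Pi_n$. They raise the mean by a small fraction of one jump. The conditioned system makes up this amount with its Bernoulli variables, which therefore acquire the wrong tilt.

\begin{proof}[Proof of Theorem~\ref{thm4}]
\emph{Sufficiency.} Assume \eqref{classcond} and take a sequence in $\cC(p,\zeta)$. Then $Q_n\ge\Pi_n\to\infty$. For $i\le n$ and every $\delta>0$,
\[
m_i\le1+\delta\Pi_n+\sum_{l\le n}E[\zeta_l\,;\,\zeta_l>\delta\Pi_n],
\]
so $\max_{i\le n}m_i=o(\Pi_n)$. Since $Y_i\ge0$, for large $n$ the inequality $|Y_i-m_i|>\delta Q_n$ forces $Y_i>m_i+\delta\Pi_n$. Hence
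\[
\Gamma_n(\delta Q_n)\le\sum_{i\le n}E[Y_i\,;\,Y_i>\delta\Pi_n]\le2\sum_{i\le n}E[\zeta_i\,;\,\zeta_i>\delta\Pi_n/2]=o(Q_n),
\]
and Theorem~\ref{thm1} applies.

\emph{Necessity: the construction.} We specify finitely supported laws for the $Y_i$ and take $\nu_i(x)$ proportional to $(\lambda^*)^{-x}P(Y_i=x)$, so that $\lambda^{\max}=\infty$. Let $\beta_i$ be independent Bernoulli variables with means $p_i$. The overlap of $\beta_i$ is $p_i$. If $\Pi_n$ is bounded, the choice $Y_i=\beta_i$ violates the GCP by Theorem~\ref{thm3}.

Suppose that $\Pi_n\to\infty$ and that \eqref{classcond} fails. Then there is $\delta\in(0,1]$ such that
\begin{equation}\label{viol}
\sum_{i\le n}E[\zeta_i\,;\,\zeta_i>\delta\Pi_n]\ge\delta\Pi_n
\end{equation}
for infinitely many $n$. Choose $t\in(0,1]$ such that the function in \eqref{weight} satisfies $f(z)\le e^{-t|z|}$, and put $\gamma:=t/200$.

We construct integers $1=n_0<n_1<\cdots$ and bounded independent variables $J_i\ge0$, independent of the $\beta_i$, starting with $J_1=0$. Suppose $J_i$ is defined for $i\le n_{j-1}$. Choose $n_j$ satisfying \eqref{viol} and so large that $L_j:=\lfloor\delta\Pi_{n_j}\rfloor\ge1$,
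\[
\sum_{i\le n_{j-1}}J_i\le\Pi_{n_j}/j\quad\text{surely},\qquad\text{and}\qquad\sum_{n_{j-1}<i\le n_j}E\lfloor\zeta_i/L_j\rfloor\ge\frac13.
\]
The last requirement can be met because $\lfloor x\rfloor\ge x/2$ for $x\ge1$ and each $\zeta_i$ is integrable. Truncate the variables $L_j\lfloor\zeta_i/L_j\rfloor$ at a large multiple of $L_j$, and replace each by $0$ with a suitable probability. Since $\gamma<1/3$, this yields laws for bounded variables $J_i$, $n_{j-1}<i\le n_j$, with
\[
J_i\in L_j\ZZ_+,\qquad J_i\prec\zeta_i,\qquad\sum_{n_{j-1}<i\le n_j}EJ_i=\gamma L_j.
\]
Put $Y_i:=\beta_i+J_i$. Then $Y_i\prec1+\zeta_i$. Also $q_i\ge p_i$, because $P(Y_i=x)\wedge P(Y_i=x+1)\ge p_iP(J_i=x)$. So the sequence belongs to $\cC(p,\zeta)$, and it satisfies \eqref{cf} by \eqref{qcf}.

\emph{The Bernoulli variables carry the excess.} Let $n=n_j\to\infty$. Write $\Pi=\Pi_n$, $L=L_j=\delta\Pi+O(1)$, $H=\sum_{i\le n}\beta_i$ and $J=\sum_{n_{j-1}<i\le n}J_i$. Then $J\in L\ZZ_+$, $P(J=0)\ge1-\gamma$, and
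\begin{equation}\label{dec}
T_n-k_n=(H-\Pi)+(J-\gamma L)+o(\Pi).
\end{equation}
The error term is bounded by $1+\Pi/j$ and is independent of $(H,J)$. We shall use Chernoff's bound
\begin{equation}\label{ch2}
P(|H-\Pi|\ge r\Pi)\le2e^{-r^2\Pi/3},\qquad0<r\le1.
\end{equation}

By Chebyshev's inequality, $H$ has an atom of size at least $c/\sqrt\Pi$ within $2\sqrt\Pi$ of $\Pi$. Apply Proposition~\ref{harnack}(b) to $\beta_1,\dots,\beta_n$ and $F=\one_{\{0\}}$, so that $\varphi(-x)^2=\log(3/P(H=x))$. For integers $x=\Pi+\gamma L+o(\Pi)$ we get $\psi(-x)\le(8\gamma\delta+o(1))\sqrt\Pi$. This is below $\sqrt\Pi/16$, so the same bound holds for $\varphi(-x)$. Restricting to $J=0$ in \eqref{dec}, we obtain
\begin{equation}\label{den}
Ef(T_n-k_n)\ge P(T_n=k_n)\ge\exp\bigl(-64\gamma^2\delta^2\Pi-o(\Pi)\bigr).
\end{equation}
If $-L/4<H-\Pi<\gamma L/2$, then \eqref{dec} gives $|T_n-k_n|\ge\gamma L/2-o(\Pi)$, both when $J=0$ and when $J\ge L$. Together with \eqref{ch2}, this gives
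\[
E\bigl[f(T_n-k_n)\,;\,H<\Pi+\gamma L/2\bigr]\le e^{-\delta^2\Pi/48+o(\Pi)}+e^{-t\gamma\delta\Pi/2+o(\Pi)}.
\]
By the choice of $\gamma$, the number $64\gamma^2\delta^2$ is smaller than both $\delta^2/48$ and $t\gamma\delta/2$. Comparing with \eqref{den}, we see that under the reweighted law $H\ge x_2:=\lceil\Pi+\gamma L/2\rceil$ with probability tending to one.

\emph{The first coordinate is biased.} The weight depends on the $\beta_i$ only through $H$. Hence, under the reweighted law, the probability that $\beta_1=1$ given $H=x$ is
\[
\frac{p_1\pi(x-1)}{p_1\pi(x-1)+(1-p_1)\pi(x)},
\]
where $\pi$ is the law of $H-\beta_1$, which is log-concave. There is $x_1=\Pi+O(\sqrt\Pi)$ with $\pi(x_1)\ge c/\sqrt\Pi$. By \eqref{ch2}, $\pi(x_2)\le\exp(-\gamma^2\delta^2\Pi/12+o(\Pi))$. Log-concavity then gives, uniformly in $x\ge x_2$,
\[
\pi(x)\le\pi(x-1)\Bigl(\frac{\pi(x_2)}{\pi(x_1)}\Bigr)^{1/(x_2-x_1)}\le\pi(x-1)\,e^{-\gamma\delta/6+o(1)}.
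\]
Since $Y_1=\beta_1$, we conclude that
\[
\liminf_{j\to\infty}P(X_1=1\,|\,\cE_{n_j})\ge\frac{p_1}{p_1+(1-p_1)e^{-\gamma\delta/6}}>p_1=P(Y_1=1).
\]
So the GCP fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here the constants may depend on the moment bounds. In case (a), $\Gamma_n(\delta Q_n)\le Cn(\delta Q_n)^{1-r}=o(Q_n)$. In case (b), $\Gamma_n(\delta Q_n)\le Cne^{-a\delta Q_n/2}\to0$. So Theorem~\ref{thm1} applies.

For the last assertion let $w_i=i^{1/r}$ in case (a) and $w_i=a^{-1}\log i$ in case (b). Let $\zeta_i=w_i$ with probability $1/i$, and $\zeta_i=0$ otherwise. Given $D'>0$, put $p_i=\frac12\wedge D'(w_{i+1}-w_i)$, so that $\Pi_n\sim D'w_n$. Every sequence in $\cC(p,\zeta)$ satisfies the moment assumption and $\liminf Q_n/w_n\ge D'$. Take $\delta=1/(4D')$. For large $n$ and $n/2<i\le n$ we have $w_i\ge w_n/2>\delta\Pi_n$. Hence
\[
\sum_{i\le n}E[\zeta_i\,;\,\zeta_i>\delta\Pi_n]\ge\frac{w_n}2\sum_{n/2<i\le n}\frac1i\ge\frac{w_n}4.
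\]
Thus \eqref{classcond} fails, and Theorem~\ref{thm4} provides a counterexample for every $D'$.
\end{proof}

\end{document}
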